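# On the Steady State of Stochastic Systems Driven by Signal Generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we give a short proof of the steady-state theorem on which Scarciotti and Teel base moment matching for linear stochastic systems. As in their work, the Lyapunov exponents of the system are negative and those of the signal generator are zero. The formula for the moment, its attractivity and the stochastic Sylvester equation all follow from one block of the composition rule for transition matrices. The same identity shows that the improper integrals in the formula converge. We then extend the argument to smooth nonlinear systems with one Brownian motion whose linearization satisfies the same assumptions. This yields a stationary solution of the stochastic invariance equation without center manifold theory. The nonlinear result is local: attraction holds while the generator stays in a random neighborhood of the origin, and an example shows that this restriction cannot be dropped.

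## I. Introduction

A reduced-order model matches the moments of a system when the two have the same steady-state response to the inputs produced by a given signal generator [1]. For deterministic systems this response is described by a Sylvester equation in the linear case and by an invariance equation in the nonlinear case [2]. Scarciotti and Teel [3] extended both descriptions to Itô equations in which the system and the generator are driven by the same Brownian motion.

Their linear theorem [3, Theorem 1] is proved by differentiating a product of three matrix processes, resolving the resulting implicit equation, and then computing the differential of the error. That argument starts from two improper integrals and does not establish their convergence. The nonlinear theorem [3, Theorem 2] is deduced from the linear one and from Boxler's stochastic center manifold theorem [4].

In this paper we prove the linear theorem in full from a single observation. The flow of the interconnection carries the plane $x=0$ at time $\tau$ to a plane $x=X_{t,\tau}\omega$ at time $t$, and the moment is the limit of this slope as $\tau\to-\infty$. Block multiplication gives both convergence and attractivity, and one use of the product rule gives the Sylvester equation. The linear proof is complete at the end of Section III-A. Transporting the same plane by the nonlinear flow proves the nonlinear theorem, with attraction asserted while the generator remains in the domain of the local solution. That part takes more space than in [3], because it replaces the appeal to [4] by a proof.

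The ingredients have well-known precedents. Sending the initial time to $-\infty$ is the classical construction of stationary solutions of affine random recursions, see [5], [6] and [7, Section 5.6]. The closest use of it is by Mellone and Scarciotti [8, proof of Proposition 1], for a deterministic generator. Matching coefficients in the product rule appears in [3, Remark 4], as a second derivation of the Sylvester equation. Transporting a graph is Hadamard's method; see [9] for forced systems and [10] for pullback descriptions of stochastic invariant manifolds. In the nonlinear part we also use the representation of Doss [11] and Sussmann [12], and the standard device of gaining smoothness by interpolation. Our contribution is the short route through these ideas.

Section II fixes the setting. Section III proves the linear and then the nonlinear theorem, and Section IV concludes. The textbook results that we use are stated in the Appendix.

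**Notation.** $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the induced norm. For a mapping $H$ we set $\|H\|_m=\max_{0\le q\le m}\sup\|D^qH\|$. The process $W_t$, $t\in\mathbb R$, is a two-sided scalar Brownian motion. A process is *adapted* if its value at time $t$ depends only on the increments of $W$ up to $t$. A function $\rho(t)\ge 0$ *decays exponentially* if $\limsup_{t\to+\infty}t^{-1}\log\rho(t)<0$. Statements about random quantities hold almost surely. The letter $c$ denotes deterministic constants which may change from line to line.

## II. Problem formulation

Consider the system and the signal generator

$$dx_t=f(x_t,u_t)dt+g(x_t,u_t)dW_t,\qquad y_t=h(x_t),\tag{1}$$

$$d\omega_t=s(\omega_t)dt+j(\omega_t)dW_t,\qquad u_t=l(\omega_t),\tag{2}$$

with $x_t\in\mathbb R^n$, $\omega_t\in\mathbb R^\nu$ and $u_t,y_t\in\mathbb R$. All mappings are smooth and vanish at the origin. In the linear case, and for the linearization of (1) and (2) at the origin, we write

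$$dx_t=(Ax_t+Bu_t)dt+(Fx_t+Gu_t)dW_t,\qquad y_t=Cx_t,\tag{3}$$

$$d\omega_t=S\omega_tdt+J\omega_tdW_t,\qquad u_t=L\omega_t.\tag{4}$$

Let $\Phi_t$ and $\Sigma_t$ be the fundamental matrices of (3) and (4), equal to $I$ at $t=0$. Put $\Phi_{t,\tau}=\Phi_t\Phi_\tau^{-1}$ and $\Sigma_{t,\tau}=\Sigma_t\Sigma_\tau^{-1}$. The transition matrix of the interconnection, with state $(\omega,x)$, has the form

$$\Psi_{t,\tau}=\begin{bmatrix}\Sigma_{t,\tau}&0\\ Y_{t,\tau}&\Phi_{t,\tau}\end{bmatrix},\qquad \Psi_{t,\tau}=\Psi_{t,r}\Psi_{r,\tau},\tag{5}$$

for all real $t,r,\tau$.

**Assumption 1.** The Lyapunov exponents of $\Phi_t$ are all negative.

**Assumption 2.** The Lyapunov exponents of $\Sigma_t$ are all zero.

The exponents are the growth rates of the singular values, see (A2) in the Appendix. We use the assumptions only in the form

$$\lim_{t\to+\infty}\frac1t\log\|\Phi_t\|<0,\qquad \lim_{t\to+\infty}\frac1t\log\|\Sigma_t^{\pm1}\|=0.\tag{6}$$

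The problem is to find a stationary adapted mapping from $\omega$ to $x$ whose graph is invariant and attracts the other solutions. Its composition with the output mapping is the *moment* of [3].

Since $\Phi_\theta$ and $\Sigma_\theta$ are not adapted for $\theta<0$, stochastic integrals over negative times need a convention. We take the limit of the usual left-endpoint sums, that is

$$\int_\tau^t\Phi_\theta^{-1}GL\Sigma_\theta\,dW_\theta=\Phi_\tau^{-1}\left(\int_\tau^t\Phi_{\theta,\tau}^{-1}GL\Sigma_{\theta,\tau}\,dW_\theta\right)\Sigma_\tau ,$$

with an ordinary Itô integral on the right. An integral from $-\infty$ is the limit as $\tau\to-\infty$ of the version continuous in $\tau$.

## III. Steady state of stochastic systems

The assumptions concern $t\to+\infty$, while the steady state is built from the past. The following lemma connects the two. It is a special case of Kingman's subadditive theorem [13], and has a short direct proof.

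**Lemma 1.** For $\tau\le t$ let $Z_{t,\tau}>0$ be a function of the increments of $W$ on $[\tau,t]$, the same function for all intervals of equal length. Suppose that

- $Z_{t,\tau}\le Z_{t,r}Z_{r,\tau}$ for $\tau\le r\le t$;
- $Z_{t,\tau}\le K_i$ for $i-1\le\tau\le t\le i$, where the $K_i\ge1$, $i\in\mathbb Z$, are i.i.d. and $E\log K_i<\infty$.

Then $Z_{t,0}$ decays exponentially if and only if $E\log Z_{N,0}<0$ for some integer $N\ge1$. In this case $Z_{0,-t}$ also decays exponentially.

*Proof:* Let $Z_{t,0}$ decay exponentially. The variables $N^{-1}\left(\sum_{i=1}^N\log K_i-\log Z_{N,0}\right)$ are nonnegative. By the law of large numbers their lower limit exceeds $E\log K_1$. By Fatou's lemma so does their expectation for some $N$, which means $E\log Z_{N,0}<0$.

Conversely, let $E\log Z_{N,0}<0$. Starting at $0$, cut $[0,t]$ or $[-t,0]$ into blocks of length $N$ and a remainder. The blocks contribute to the upper bound on $\log Z$ a sum of i.i.d. terms with negative mean. The remainder contributes $o(t)$, because $\log K_i=o(|i|)$. The law of large numbers gives both decays. $\square$

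### A. Steady state: linear systems

The next result is [3, Theorem 1], with the convergence of the integrals and the meaning of "steady state" made explicit.

**Theorem 1.** Let Assumptions 1 and 2 hold for (3) and (4). Then the integrals in

$$X_t=\Phi_t\left[\int_{-\infty}^t\Phi_\theta^{-1}(BL-FGL)\Sigma_\theta\,d\theta+\int_{-\infty}^t\Phi_\theta^{-1}GL\Sigma_\theta\,dW_\theta\right]\Sigma_t^{-1}\tag{7}$$

converge, and $X_t$ is adapted and stationary. The steady-state output is $CX_t\omega_t$: for every initial condition, $|x_t-X_t\omega_t|$ decays exponentially. Moreover, $X_t$ is the steady-state solution of

$$dX_t=\left(AX_t-X_t(S-J^2)-FX_tJ+BL-GLJ\right)dt+\left(FX_t-X_tJ+GL\right)dW_t,\tag{8}$$

that is, it solves (8) and every solution on $t\ge0$ converges to it exponentially.

*Proof:* Put $X_{t,\tau}=Y_{t,\tau}\Sigma_{\tau,t}$. For $t\ge\tau$ the block $Y_{t,\tau}$ is the response of (3) to the input $L\Sigma_{t,\tau}$ from the zero state. By variation of constants (A1), $X_{t,\tau}$ is therefore the right-hand side of (7) with $\tau$ in place of $-\infty$. The lower left block of the composition rule (5), multiplied on the right by $\Sigma_{\tau,t}$, reads

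$$X_{t,\tau}=X_{t,r}+\Phi_{t,r}X_{r,\tau}\Sigma_{r,t}.\tag{9}$$

*Convergence.* Let $Z_{t,\tau}=\|\Phi_{t,\tau}\|\,\|\Sigma_{\tau,t}\|$ and $K_i=\sup_{t,\tau\in[i-1,i]}\|\Psi_{t,\tau}\|^2$. The $K_i$ are i.i.d. and integrable by (A1), and they bound $Z_{t,\tau}$ and $\|X_{t,\tau}\|$ on $[i-1,i]$. By (6) and Lemma 1, $Z_{0,-t}$ decays exponentially. For $i\le0$ and $\tau\in[i-1,i]$, equation (9) gives

$$\|X_{0,\tau}-X_{0,i}\|\le Z_{0,i}K_i .$$

These bounds are summable because $\log K_i=o(|i|)$. Hence $X_{0,\tau}$ converges as $\tau\to-\infty$, and by (9) with $r=0$ so does every $X_{t,\tau}$. Replacing $(B,G)$ by $(B-FG,0)$ shows that the first integral in (7) converges by itself, and hence so does the second. The limit $X_t$ is a fixed function of the increments of $W$ before $t$, so it is adapted and stationary. In the limit, (9) becomes

$$X_t\Sigma_{t,r}=Y_{t,r}+\Phi_{t,r}X_r.\tag{10}$$

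*Attractivity.* We have $\omega_t=\Sigma_t\omega_0$ and $x_t=Y_{t,0}\omega_0+\Phi_tx_0$. Thus (10) with $r=0$ gives

$$x_t-X_t\omega_t=\Phi_t(x_0-X_0\omega_0),$$

which decays exponentially by (6).

*The equation.* By (10), for $t\ge r$ the product $X_t\Sigma_{t,r}$ solves (3) with input $L\Sigma_{t,r}$. In particular $X_t$ is an Itô process, say $dX_t=\Gamma_tdt+\Delta_tdW_t$. The product rule gives

$$d(X_t\Sigma_{t,r})=(\Gamma_t+X_tS+\Delta_tJ)\Sigma_{t,r}\,dt+(\Delta_t+X_tJ)\Sigma_{t,r}\,dW_t .$$

Comparison with (3) yields

$$\Delta_t=FX_t-X_tJ+GL,\qquad \Gamma_t=AX_t-X_tS+BL-\Delta_tJ,$$

which is (8). If $\bar X_t$ is any solution of (8), the same identity shows that $\bar X_t\Sigma_t$ solves (3) with input $L\Sigma_t$. Hence $\bar X_t-X_t=\Phi_t(\bar X_0-X_0)\Sigma_t^{-1}$, which decays exponentially by (6). $\square$

### B. Steady state: nonlinear systems

We now turn to [3, Theorem 2]. The solution in that theorem is defined only near $\omega=0$, and we assert attraction only while the generator stays in its domain. This proviso is not written in [3], but without it the statement is false.

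**Example 1.** Let $\dot\omega=\omega^3(4-\omega^2)$, $u=\omega$ and $\dot x=(u^2-1)x$. Here $A=-1$ and $S=F=J=0$, so Assumptions 1 and 2 hold. For every $\omega_0\ne0$ we have $\omega_t^2\to4$. Two responses to the same input with different $x_0$ therefore separate exponentially, and no steady state attracts both.

**Theorem 2.** Let Assumptions 1 and 2 hold for the linearization of (1) and (2), and fix an integer $k\ge2$. There exist an adapted random mapping $\chi_t(a,\omega)$, with $t\ge0$ and $a\in\mathbb R$, and random neighborhoods $\mathcal N_t$ of $\omega=0$ and $\mathcal O$ of $(\omega,x)=0$, with the following properties.

(i) $\chi$ is $C^1$ in $t$ and $C^k$ in $(a,\omega)$, and $\chi_t(a,0)=0$. The mapping $\pi_t=\chi_t(W_t,\cdot)$ and the set $\mathcal N_t$ are stationary, and $D\pi_t(0)=X_t$.

(ii) The equation $d\chi_t=f(\chi_t,l(\omega_t))dt+g(\chi_t,l(\omega_t))dW_t$ holds on $\mathcal N_t$. That is, for $a=W_t$ and $\omega\in\mathcal N_t$,

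$$\begin{aligned}\partial_t\chi+(\partial_\omega\chi)s+\tfrac12\partial_a^2\chi+(\partial_a\partial_\omega\chi)j+\tfrac12\partial_\omega^2\chi[j,j]&=f(\chi,l),\\ \partial_a\chi+(\partial_\omega\chi)j&=g(\chi,l).\end{aligned}\tag{11}$$

(iii) There is an exponentially decaying random function $\rho$ such that, for $(\omega_0,x_0)\in\mathcal O$ and as long as $\omega_t$ remains in $\mathcal N_t$,

$$|x_t-\pi_t(\omega_t)|\le\rho(t)\,|x_0-\pi_0(\omega_0)|.$$

We first modify the system away from the origin. With $z=(\omega,x)$, write the interconnection in Stratonovich form as $dz=U(z)dt+V(z)\circ dW_t$, where $V=(j,g)$ and $U=(s,f)-\frac12(DV)V$. These fields are *triangular*: their first component depends only on $\omega$.

For $\varepsilon\in(0,1]$ pass to the coordinates $(\omega/\varepsilon^2,x/\varepsilon)$, again called $(\omega,x)$. Since $U$ and $V$ vanish at the origin, the rescaled fields are smooth in $(\varepsilon,z)$ up to $\varepsilon=0$. There they equal

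$$U^0(z)=\left((S-\tfrac12J^2)\omega,\ (A-\tfrac12F^2)x\right),\qquad V^0(z)=(J\omega,\ Fx).$$

Take a smooth function $\kappa$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Multiply the first components of $U-U^0$ and $V-V^0$ by $\kappa(|\omega|)$, and the second components by $\kappa(|z|)$. The modified fields $U^\varepsilon,V^\varepsilon$ are triangular and agree with the true ones in the unit ball. For each $m$ they satisfy

$$\|U^\varepsilon-U^0\|_m+\|V^\varepsilon-V^0\|_m\le c\varepsilon .$$

Following [11], [12], let $E_a$ be the flow of $V^\varepsilon$ and put $\hat U_a=(DE_{-a}\,U^\varepsilon)\circ E_a$. Let $\eta_{t,\tau}$ be the flow, started at time $\tau$, of the ordinary differential equation $\dot\eta=\hat U_{W_t-W_\tau}(\eta)$. Define

$$T_{t,\tau}=E_{W_t-W_\tau}\circ\eta_{t,\tau},\qquad T_{t,\tau}(\omega,x)=\left(\psi_{t,\tau}(\omega),\varphi_{t,\tau}(\omega,x)\right).$$

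By Itô's formula, $T_{t,\tau}(z)$ solves the modified equation for $t\ge\tau$. Since $E_b$ carries $\hat U_{a+b}$ to $\hat U_a$, we have $T_{t,\tau}=T_{t,r}\circ T_{r,\tau}$ for all real $t,r,\tau$. A superscript $0$ refers to $\varepsilon=0$, so that $T^0_{t,\tau}=\operatorname{diag}(\Sigma_{t,\tau},\Phi_{t,\tau})$.

**Lemma 2.** The mappings $T_{t,\tau}$ are globally defined diffeomorphisms. Fix $m,N\ge1$ and let $M=\max_{t,\tau\in[0,N]}|W_t-W_\tau|$. With $c$ independent of $\varepsilon$, for $t,\tau\in[0,N]$,

$$\|T^0_{t,\tau}\|\le\exp(ce^{cM}),\qquad \|T_{t,\tau}-T^0_{t,\tau}\|_m\le\varepsilon\exp(ce^{cM}).$$

*Proof:* We use the following elementary estimate twice. Let a time-dependent field be a linear field of norm at most $\ell$, plus a perturbation with $\|\cdot\|_m\le\varepsilon\ell$. Then its flow over a time $\theta$, of either sign, differs from the linear flow by at most $\varepsilon ce^{c\ell|\theta|}$ in $\|\cdot\|_m$. To see this, rescale time so that $\ell=1$ and apply Gronwall's inequality to the difference and to its successive derivatives.

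Thus $R_a=E_a-E_a^0$ satisfies $\|R_a\|_{m+1}\le\varepsilon ce^{c|a|}$. Now

$$\hat U_a-\hat U_a^0=E^0_{-a}U^0R_a+\left(DE_{-a}(U^\varepsilon-U^0)+(DR_{-a})U^0\right)\circ E_a .$$

The only unbounded factor is the field $U^0$ in the last term. Since $|V^\varepsilon(z)|\le c|z|$, we have $|E_b(z)|\ge e^{-c|b|}|z|$, and the same holds for the first component with $\omega$ in place of $z$. Hence the first component of $R_{-a}$ vanishes for $|\omega|>2e^{c|a|}$, and the second vanishes for $|z|>2e^{c|a|}$. The first component of $(DR_{-a})U^0$ depends only on $\omega$. It follows that

$$\|\hat U_a-\hat U_a^0\|_m\le\varepsilon ce^{c|a|}.$$

In particular $\hat U_a$ is globally Lipschitz, so $\eta_{t,\tau}$ is a global diffeomorphism. Apply the elementary estimate to $\eta_{t,\tau}$ with $\ell=ce^{cM}$, and compose with $E_{W_t-W_\tau}$. $\square$

*Proof of Theorem 2:* Let $m=2k$, and for a smooth mapping $H$ put

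$$[H]=m\max\left\{1,\ \max_{1\le q\le m}\sup\|D^qH\|^{1/q}\right\}.$$

The chain rule for $D^q(H\circ H')$ has at most $q^q$ terms, each bounded by $([H][H']/m^2)^q$. Hence $[H\circ H']\le[H][H']$. By triangularity, the quantities

$$\alpha_{t,\tau}=\sup\|\partial_x\varphi_{t,\tau}\|,\qquad \beta_{t,\tau}=\left([T_{t,\tau}]\,[\psi_{\tau,t}]\right)^m,\qquad Z_{t,\tau}=\alpha_{t,\tau}\beta_{t,\tau}$$

are submultiplicative. Note that $\beta_{t,\tau}\ge\max\{1,\alpha_{t,\tau}\}$ and that $e^{cM}$ is integrable. Lemma 2 therefore provides i.i.d. variables $K_i\ge1$, with $E\log K_i<\infty$, which bound $Z_{t,\tau}$, $\beta_{t,\tau}$ and $\sup|\varphi_{t,\tau}(\cdot,0)|$ for $i-1\le\tau\le t\le i$.

For $\varepsilon=0$ we have $\alpha_{t,0}=\|\Phi_t\|$ and $\beta_{t,0}=e^{o(t)}$ by (6). Lemma 1 gives an $N$ with $E\log Z_{N,0}<0$. By Lemma 2, $\log Z_{N,0}$ is continuous at $\varepsilon=0$ and is bounded above by $ce^{cM}$. By Fatou's lemma its expectation is still negative for some $\varepsilon>0$, which we fix. By Lemma 1, $Z_{t,0}$ and $Z_{0,-t}$ decay exponentially.

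*Convergence.* The flow $T_{t,\tau}$ carries the plane $x=0$ to the graph of $\pi_{t,\tau}(\omega)=\varphi_{t,\tau}(\psi_{\tau,t}(\omega),0)$. The analogue of (9) is

$$\pi_{t,\tau}(\psi_{t,r}(\omega))=\varphi_{t,r}(\omega,\pi_{r,\tau}(\omega)).\tag{12}$$

For $i\le0$ and $\tau\in[i-1,i]$ let $\delta=\pi_{0,\tau}-\pi_{0,i}$. Equation (12) and the chain rule estimate give, respectively,

$$\sup|\delta|\le\alpha_{0,i}K_i,\qquad \sup\|D^m\delta\|\le\beta_{0,\tau}+\beta_{0,i}\le2\beta_{0,i}K_i .$$

Since $\alpha_{0,i}\le\beta_{0,i}$ and $k=m/2$, the interpolation inequality (A4) yields

$$\|\delta\|_k\le cK_i\sqrt{Z_{0,i}} .$$

These bounds are summable, so $\pi_{0,\tau}$ converges in $\|\cdot\|_k$ as $\tau\to-\infty$. By (12), every $\pi_t=\lim_{\tau\to-\infty}\pi_{t,\tau}$ exists and is $C^k$, and

$$\pi_t(\psi_{t,0}(\omega))=\varphi_{t,0}(\omega,\pi_0(\omega)).\tag{13}$$

As in the linear case, $\pi_t$ is adapted and stationary. It vanishes at zero. In the original coordinates $DT_{t,\tau}(0)=\Psi_{t,\tau}$, so $D\pi_{t,\tau}(0)=X_{t,\tau}$ and $D\pi_t(0)=X_t$.

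*Attractivity.* By (13), every solution of the modified system satisfies the inequality in (iii) with $\rho(t)=\alpha_{t,0}\le Z_{t,0}$. Put

$$\mathcal N_t=\left\{\omega:|(\omega,\pi_t(\omega))|<\tfrac12\right\},\qquad \mathcal O=\left\{(\omega,x):|x-\pi_0(\omega)|\sup_{t\ge0}\rho(t)<\tfrac12\right\}.$$

A modified solution starting in $\mathcal O$ stays in the unit ball as long as $\omega_t$ remains in $\mathcal N_t$. During that time it is the true solution, which proves (iii).

*The equation.* Let $\chi_t(a,\cdot)$ be the mapping whose graph is the image of the graph of $\pi_0$ under $E_a\circ\eta_{t,0}$. This triangular diffeomorphism fixes the origin, is adapted, and is $C^1$ in $t$ and smooth in $(a,z)$. The implicit function theorem gives the regularity in (i), and (13) gives $\chi_t(W_t,\cdot)=\pi_t$.

Fix $\omega_0$ and let $\omega_t=\psi_{t,0}(\omega_0)$. By (13), the pair $(\omega_t,\chi_t(W_t,\omega_t))$ solves the modified equation. Apply Itô's formula (A3) and compare the coefficients of $dt$ and $dW_t$, which are continuous in $t$. This gives (11), with the modified Itô coefficients, at $\omega=\omega_t$. The identities hold simultaneously for all $t$ and all rational $\omega_0$. By continuity and the surjectivity of $\psi_{t,0}$, they hold for all $\omega$. On $\mathcal N_t$ the modified coefficients are the true ones. Undoing the linear change of coordinates completes the proof. $\square$

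## IV. Conclusions

We have obtained the stochastic moment as the limit of the plane $x=0$ transported from the remote past. Under Assumptions 1 and 2, the linear theorem of [3] reduces to the identity (9), a convergent series and one product rule. With the same assumptions on the linearization, the same construction gives the local nonlinear steady state without a center manifold theorem. The nonlinear argument relies on there being a single Brownian motion, and we have not treated the case of several.

## Appendix

We state the standard results used above.

**(A1) Linear equations** [14, Chapter 8], [15]. The fundamental matrix $\Phi_t$ of a linear Itô equation with constant coefficients is continuous and invertible. The suprema of $\|\Phi_t\|$ and $\|\Phi_t^{-1}\|$ over $[0,1]$ have finite moments of all orders. The transition matrix $\Phi_{t,\tau}$ depends only on the increments of $W$ between $\tau$ and $t$, and the composition rule extends $\Phi_t$ to negative times. For continuous adapted $p_t$ and $q_t$, the solution of $dP_t=(AP_t+p_t)dt+(FP_t+q_t)dW_t$ with $P_\tau=0$ is

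$$P_t=\Phi_{t,\tau}\left[\int_\tau^t\Phi_{\theta,\tau}^{-1}(p_\theta-Fq_\theta)\,d\theta+\int_\tau^t\Phi_{\theta,\tau}^{-1}q_\theta\,dW_\theta\right].$$

**(A2) Lyapunov exponents** (Oseledets; see [7, Theorem 3.4.1]). For such a fundamental matrix, the Lyapunov exponents are the values of $\limsup_{t\to+\infty}t^{-1}\log|\Phi_tv|$ as $v$ ranges over all nonzero vectors. They coincide with the limits of $t^{-1}\log\sigma_q(\Phi_t)$, where the $\sigma_q$ are the ordered singular values, and these limits exist. Applied to the extreme singular values of $\Phi_t$ and $\Sigma_t$, this gives (6).

**(A3) Itô's formula for random functions** [15, Theorem 3.3.1]. Let $p_t(v)$ be adapted, $C^1$ in $t$ and $C^2$ in $v$, with $\partial_tp$ of class $C^1$ in $v$ and all these derivatives jointly continuous. Then, for every Itô process $v_t$, the differential of $p_t(v_t)$ is given by the usual Itô formula.

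**(A4) Interpolation** (Landau–Kolmogorov; see [16]). If $H$ is $C^m$ on $\mathbb R^\nu$, and $H$ and $D^mH$ are bounded, then for $0\le q\le m$

$$\sup\|D^qH\|\le c\,(\sup|H|)^{1-q/m}\,(\sup\|D^mH\|)^{q/m},$$

with $c$ depending only on $m$ and the dimensions.
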